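# The minimax cost of concealing failure indicators under local privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomizing the failure indicator of a censored record does not conceal it when the time and the covariates are published. We study mechanisms that are $\alpha$-locally differentially private in the indicator and that also change an outside observer's odds of a failure by a factor at most $e^\varepsilon$. The second guarantee is required for all laws whose hazard rates and covariate density are bounded above and below and $s$-Hölder in $p$ covariates. When these functions are $\beta$-Hölder, with $\beta>0$ and $0\le s\le\beta$, we find the order of the minimax risk for the conditional cumulative hazard at a given covariate value, for all $n,\alpha,\varepsilon$. If $\alpha,\varepsilon\le1$ and $n\alpha^2$ exceeds an explicit power of $1/\varepsilon$, this order is $(n\alpha^2\varepsilon^\kappa)^{-2\beta/(2\beta+p)}$ with $\kappa=p/(s+p)$. In the same range, the risk integrated over the covariates has this form with $\kappa=\min\{2p/(s+p),\,p/s\}$. The lower bounds allow sequential interaction. They are attained by non-interactive mechanisms that also protect the observation time.

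**Key Words:** survival analysis; label privacy; robust local differential privacy; right-censoring; minimax rates.

## 1 Introduction

A right-censored record consists of an observation time $Y$, a failure indicator $\delta$ and covariates $X$. In medical data the indicator tells whether an event such as a relapse took place, and it is often the most sensitive entry. Local differential privacy lets individuals protect it without a trusted curator, by publishing an output $Z$ drawn from a Markov kernel $Q$. Egéa and Escobar-Bach [EEB23] proposed to publish $Y$ and $X$ unchanged and to add Laplace noise to $\delta$. Their mechanism satisfies the local form of label privacy [CH11],
$$Q(E\mid y,d,x)\le e^\alpha\,Q(E\mid y,d',x)\qquad\text{for all }E,y,x,d,d'.\tag{1}$$
With $p$ covariates and Hölder regularity $\beta\le1$, they obtain the minimax rate $(n\alpha^2)^{-2\beta/(2\beta+p)}$ for the conditional cumulative hazard at a point. The exponent is that of the non-private problem. If the whole record is privatized, the exponent is at best $\beta/(\beta+p)$, as in density estimation [DJW18, RS20]; see the end of Section 6.3.

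One stated aim of [EEB23] is that an outsider should be unable to tell whether a time is censored. Condition (1) gives less than this. It limits what is learned by someone who already knows $(Y,X)$. Anyone else learns $(Y,X)$ from the release, and these variables predict $\delta$. Protection against such an observer means that, for every law $P$ in a given model,
$$P(Z\in E\mid\delta=d)\le e^\varepsilon\,P(Z\in E\mid\delta=d')\qquad\text{for all }E,d,d'.\tag{2}$$
We then say that $Q$ *conceals* the indicator.

Condition (2) is the robust local differential privacy of Lopuhaä-Zwakenberg and Goseling [LG21]. It is an instance of Pufferfish privacy [KM14] and is close to the notions in [KM19, GC19]. The work [LG21] optimizes mutual information on finite alphabets, and shows that imposing (2) for all laws nearly amounts to privatizing the whole record. Wu et al. [WZWG23] analyse the same weakness of label privacy and show that full differential privacy removes it. Minimax rates with public or separately privatized features are given in [AG23, MJY24, ZMS+25], under constraints that do not involve the law of the data. In survival analysis, [HY25] treats central and federated privacy, and [XCF26] deconvolves locally privatized times without covariates. We know of no nonparametric minimax rate under (2) for a smoothness class.

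In this paper we determine how far the guarantee of [EEB23] can be strengthened in this direction, for hazard rates and covariate densities that are bounded above and below and Hölder in the covariates. Conditions (1) and (2) can be met together, with the observation time protected as well, without changing the exponent of $n$. In large samples the price is a factor $\varepsilon^\kappa$ in the effective sample size, and no sequentially interactive mechanism pays less. The exponent $\kappa$ depends on the dimension and on the smoothness of the laws for which (2) is required. It differs between the pointwise and integrated risks, and for the latter it has an elbow where that smoothness equals the dimension.

## 2 Model

### 2.1 Notations and estimators

The covariate $X$ has a density $f$ on $\mathcal X=[0,1]^p$. Given $X$, the survival time $T$ and the censoring time $C$ are independent, with hazard rates $\lambda_T,\lambda_C$ and cumulative hazards $\Lambda_T,\Lambda_C$. A record is $W=(Y,\delta,X)$, where $Y=T\wedge C$ and $\delta=\mathbf 1_{\{T\le C\}}$. The records $W_1,\dots,W_n$ are i.i.d. We fix $0\le t_0<t_1<\infty$ and use the loss of [EEB23],
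$$\mathcal L(\widehat\Lambda,x)=\int_{t_0}^{t_1}\big(\widehat\Lambda(t|x)-\Lambda_T(t|x)\big)^2dt .$$

Put $U=Y/(1+Y)\in[0,1)$, and let $g_d(v,x)$ be the sub-density of $(U,X)$ on the event $\{\delta=d\}$. With $t=v/(1-v)$,
$$g_1(v,x)=(1+t)^2f(x)\,\lambda_T(t|x)\,e^{-\Lambda_T(t|x)-\Lambda_C(t|x)},\tag{3}$$
and $g_0$ has $\lambda_C$ in place of $\lambda_T$. Consequently
$$\Lambda_T(t|x)=\int_0^{t/(1+t)}\frac{g_1(v,x)}{S(v,x)}\,dv,\qquad S(v,x)=\int_v^1(g_0+g_1)(v',x)\,dv'.\tag{4}$$
Our estimator, built in Section 6.2, is of Nelson–Aalen type: it inserts estimates of $g_1$ and $S$ in (4).

A number is *dyadic* if it equals $2^{-j}$ for an integer $j\ge0$. For dyadic $h$, we write $\mathcal D_h$ for the regular partition of $\mathcal X$ into $h^{-p}$ cubes of side $h$. The inner product of $L^2(\mathcal X)$ is $\langle\cdot,\cdot\rangle$.

### 2.2 Assumptions

We give $\mathbb R^p$ the maximum norm $|\cdot|$, and derivatives the induced operator norms. Let $\|u\|_0=\sup|u|$. For $s>0$ and $l=\lceil s\rceil-1$, let
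$$\|u\|_s=\max\Big\{\max_{j\le l}\sup_{x\in\mathcal X}\|D^ju(x)\|,\ \sup_{x\ne x'}\frac{\|D^lu(x)-D^lu(x')\|}{|x-x'|^{s-l}}\Big\}.$$
This norm is nondecreasing in $s$. Fix $L\ge2$, and let $\mathcal P_s$ be the set of laws that satisfy the following condition.

- $(\mathcal H_s)$: each of the functions $f$, $\lambda_T(t|\cdot)$ and $\lambda_C(t|\cdot)$, $t\ge0$, is at least $1/L$ and has $\|\cdot\|_s$-norm at most $L$.

No smoothness in time is assumed, and $\mathcal P_0$ involves no smoothness at all. From now on $\beta>0$ and $0\le s\le\beta$. Accuracy is measured over $\mathcal P_\beta$, while concealment is required over $\mathcal P_s\supset\mathcal P_\beta$. Thus the privacy claim may rest on weaker assumptions than the statistical analysis. For $\beta\le1$, condition $(\mathcal H_\beta)$ is stronger than the Hölder conditions of [EEB23], but we shall see that their rate is still the minimax rate on $\mathcal P_\beta$ under (1) alone. Constants, including those in $\lesssim$ and $\asymp$, depend only on $p,s,\beta,L,t_0,t_1$.

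We record two consequences. Under $(\mathcal H_s)$, the function $(\Lambda_T+\Lambda_C)(t|\cdot)$ is at least $2t/L$ and has norm at most $2Lt$. The chain and product rules in (3) give $\|g_d(v,\cdot)\|_s\lesssim(1+t)^{\lceil s\rceil+2}e^{-2t/L}$. The same applies to $\beta$, so there is a constant $K\ge1$ with
$$\sup_{v,d}\|g_d(v,\cdot)\|_s\le K\ \text{ on }\mathcal P_s,\qquad \sup_{v,d}\|g_d(v,\cdot)\|_\beta\le K\ \text{ on }\mathcal P_\beta.\tag{5}$$
Moreover $P(\delta=d)\ge1/(1+L^2)$, because $P(\delta=1\mid Y,X)=\lambda_T/(\lambda_T+\lambda_C)$. Define
$$\|\phi\|_*=\sup\{|\langle\phi,u\rangle|:\|u\|_s\le1\}\le\|\phi\|_{L^1}.$$
After enlarging $K$, we have for all $P\in\mathcal P_s$ and all bounded measurable $\phi$ and $\chi$,
$$\big|\mathbb E_P[\phi(X)\chi(U,\delta)\mid\delta=d]\big|\le K\|\phi\|_*\int_0^1|\chi(v,d)|\,dv.\tag{6}$$

## 3 Local differential privacy and concealment

A channel is a Markov kernel from records to a standard Borel space. We allow $\alpha,\varepsilon\in(0,\infty]$, where an infinite value removes the constraint.

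**Definition 3.1.** The class $\mathcal Q_{\alpha,\varepsilon}$ consists of the mechanisms that draw $Z_i$ from $Q_i(\cdot\mid W_i,Z_1,\dots,Z_{i-1})$ for $i=1,\dots,n$, where for each value of the earlier outputs the channel $Q_i$ satisfies (1), and satisfies (2) for every $P\in\mathcal P_s$.

Earlier outputs are independent of $W_i$, and later ones depend on it only through $Z_i$. Hence, under any $P\in\mathcal P_s$, the odds of $\{\delta_i=1\}$ given the entire release are within a factor $e^\varepsilon$ of the prior odds. The mechanisms of [EEB23] belong to $\mathcal Q_{\alpha,\infty}$. However small $\alpha$ is, they cannot conceal the indicator at a small level.

**Lemma 3.1.** *If $X$ or $Y$ is a function of the output of a channel, then (2) fails on $\mathcal P_s$ for every $\varepsilon<\log3$.*

Our constructions meet a stronger requirement than Definition 3.1. We call a channel *admissible* if it has finitely many outputs, satisfies (2) on $\mathcal P_s$, and protects the time together with the indicator:
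$$Q(E\mid y,d,x)\le e^\alpha\,Q(E\mid y',d',x)\qquad\text{for all }E,x,y,y',d,d'.\tag{7}$$

They are assembled from two elementary channels. In the next two lemmas $\alpha,\varepsilon,a\in(0,1]$, and $\chi:[0,1)\times\{0,1\}\to[-1,1]$ is measurable with $\int_0^1|\chi(v,d)|dv\le a$ for $d=0,1$. We set
$$G_\chi(x)=\sum_{d=0}^1\int_0^1\chi(v,d)g_d(v,x)\,dv,\qquad\text{so that}\qquad\mathbb E[\phi(X)\chi(U,\delta)]=\langle\phi,G_\chi\rangle .$$
The estimators use a single output, and their stated properties hold for all $P\in\mathcal P_s$.

**Lemma 3.2 (sign channel).** *For every bounded measurable $\phi$, some admissible channel yields an unbiased estimator of $\langle\phi,G_\chi\rangle$ with second moment $\lesssim\alpha^{-2}\|\phi\|_0^2+a^2\varepsilon^{-2}\|\phi\|_{L^1}^2$.*

This is the usual binary randomization [War65, DJW18, RS20], calibrated for (2). The gain over privatizing the whole record comes from the second channel. It accepts functions with tall positive peaks, provided that they are nearly orthogonal to all $s$-Hölder functions.

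**Lemma 3.3 (flag channel).** *Let measurable functions $\phi_1,\dots,\phi_J$ and numbers $b,M>0$ satisfy*
$$\phi_\ell\ge-b,\qquad\|\phi_\ell\|_*\le\varepsilon b,\qquad\sum_{\ell=1}^J(b+|\phi_\ell|)\le M .$$
*Then one admissible channel yields, for every $c\in\mathbb R^J$, an unbiased estimator of $\sum_\ell c_\ell\langle\phi_\ell,G_\chi\rangle$ with second moment $\lesssim Mb\,\alpha^{-2}\sum_\ell c_\ell^2$.*

## 4 Risk optimization

We consider the pointwise and integrated minimax risks
$$\mathcal R(x_0)=\inf_{Q,\widehat\Lambda}\sup_{P\in\mathcal P_\beta}\mathbb E\,\mathcal L(\widehat\Lambda,x_0),\qquad\mathcal R_{\rm int}=\inf_{Q,\widehat\Lambda}\sup_{P\in\mathcal P_\beta}\mathbb E\int_{\mathcal X}\mathcal L(\widehat\Lambda,x)\,dx .$$
The infima run over $Q\in\mathcal Q_{\alpha,\varepsilon}$ and over all estimators based on $Z_1,\dots,Z_n$. In the first one, the mechanism may depend on $x_0$. Put $\bar\alpha=\alpha\wedge1$, $\bar\varepsilon=\varepsilon\wedge1$ and
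$$\kappa_1=\frac p{s+p},\qquad\kappa_2=\begin{cases}2p/(s+p)&\text{if }s\le p,\\ p/s&\text{if }s>p,\end{cases}$$
$$\rho(\kappa)=\min\Big\{1,\ (n\bar\alpha^2)^{-\frac\beta{\beta+p}},\ (n\bar\alpha^2\bar\varepsilon^{\kappa})^{-\frac{2\beta}{2\beta+p}}\Big\}.$$
Note that, for $0<h\le1$,
$$h^{2\beta}\le\rho(\kappa)\iff n\bar\alpha^2h^{2\beta+p}(h^p\vee\bar\varepsilon^\kappa)\le1.\tag{8}$$

**Minimax risk**: our first result limits what any mechanism can achieve.

**Theorem 4.1.** *For all $n\ge1$, $\alpha,\varepsilon\in(0,\infty]$ and $x_0\in\mathcal X$,*
$$\mathcal R(x_0)\gtrsim\rho(\kappa_1)+\min\Big\{1,\frac1{n\bar\varepsilon^2}\Big\},\qquad\mathcal R_{\rm int}\gtrsim\rho(\kappa_2).$$

Although (2) mentions only $\delta$, the proof shows that it forces the posterior law of $X$ to integrate every $s$-Hölder function with error $O(\varepsilon)$. The quantities $\varepsilon^{\kappa_1}$ and $\varepsilon^{\kappa_2}$ bound the largest atom and the sum of squared atoms of such a law.

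**Estimator's risk**: the pointwise bound is always attained. The integrated bound is attained under the condition
$$n\bar\alpha^2\ge\bar\varepsilon^{\,-4(2\beta+p)/p}.\tag{9}$$

**Theorem 4.2.** *Let $n\ge1$ and $\alpha,\varepsilon\in(0,\infty]$. In each case below there are an admissible channel, applied independently to every record, and an estimator $\widehat\Lambda$ with the stated property.*

*(i) For a given $x_0\in\mathcal X$,*
$$\sup_{P\in\mathcal P_\beta}\mathbb E\,\mathcal L(\widehat\Lambda,x_0)\lesssim\rho(\kappa_1)+\min\Big\{1,\frac1{n\bar\varepsilon^2}\Big\}.$$

*(ii) Under (9),*
$$\sup_{x\in\mathcal X}\sup_{P\in\mathcal P_\beta}\mathbb E\,\mathcal L(\widehat\Lambda,x)\lesssim\rho(\kappa_2).$$

Condition (9) says that $(n\bar\alpha^2)^{-p/(2\beta+p)}\le\bar\varepsilon^4$. For $0<\kappa\le2$, the number $h=(n\bar\alpha^2\bar\varepsilon^\kappa)^{-1/(2\beta+p)}$ then satisfies $h^p\le\bar\varepsilon^{4-\kappa}\le\bar\varepsilon^\kappa$. It follows that
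$$\rho(\kappa)=(n\bar\alpha^2\bar\varepsilon^\kappa)^{-\frac{2\beta}{2\beta+p}}\ge\frac1{n\bar\varepsilon^4}.\tag{10}$$
The two theorems therefore give the following rates.

**Corollary 4.3.** *Under (9),*
$$\mathcal R(x_0)\asymp(n\bar\alpha^2\bar\varepsilon^{\kappa_1})^{-\frac{2\beta}{2\beta+p}},\qquad\mathcal R_{\rm int}\asymp(n\bar\alpha^2\bar\varepsilon^{\kappa_2})^{-\frac{2\beta}{2\beta+p}}.$$

With $\varepsilon=\infty$ we recover the rate of [EEB23] on $\mathcal P_\beta$, now for all $\beta>0$. Since our channels satisfy (7), leaving $Y$ unprotected gains at most a constant factor on this class.

With $\alpha=\infty$ and $\varepsilon\le1$, concealment is the only requirement. Under (9), the pointwise effective sample size is then $n\varepsilon^{p/(s+p)}\ge n\varepsilon$, against $n\varepsilon^2$ for label privacy at the same level.

With $s=\beta$ and $\alpha=\varepsilon\le1$, the pointwise risk has order $(n\alpha^2)^{-\beta/(\beta+p)}$ throughout $\alpha^{-2}\le n\le\alpha^{-4}$. The better exponent appears only for larger samples.

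Our channels use the values of $n,s,\beta,L$, and we do not address adaptation. We also do not determine $\mathcal R_{\rm int}$ when (9) fails. Guarantee (7) holds for arbitrary data, whereas (2) is relative to $\mathcal P_s$.

## 5 Illustration

The following informal example explains the flag channel and is not used in the proofs. Let $p=s=1$ and let $X$ be uniform. Take intervals $x_0\in B\subset B'$ of lengths $h\ll r$. An individual raises a flag with probability $1$ on $B$, probability $0$ on $B'\setminus B$ and probability $h/r$ elsewhere.

Given a flag, the law of $X$ is the uniform law with the mass of $B'$ moved into $B$. A mass $r$ has moved a distance at most $r$. The mean of the Lipschitz function $P(\delta=1\mid X=\cdot)$ thus changes by $O(r^2)$, and one may take $r\asymp\sqrt\varepsilon$. About $nh/r$ flags are raised, and a fraction $r$ of them come from $B$. They are worth $(nh/r)r^2\asymp nh\sqrt\varepsilon$ records from $B$, in agreement with $\kappa_1=1/2$.

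The table lists the effective sample sizes in Corollary 4.3 for $p=1$, $\beta\ge2$ and $\alpha,\varepsilon\le1$.

| Concealment required over | Pointwise | Integrated |
|---|---|---|
| no law | $n\alpha^2$ | $n\alpha^2$ |
| $\mathcal P_2$ | $n\alpha^2\varepsilon^{1/3}$ | $n\alpha^2\varepsilon^{1/2}$ |
| $\mathcal P_1$ | $n\alpha^2\varepsilon^{1/2}$ | $n\alpha^2\varepsilon$ |
| $\mathcal P_0$ | $n\alpha^2\varepsilon$ | $n\alpha^2\varepsilon^2$ |

## 6 Proof

**Proof of Lemma 3.1**: Take $f=1$, $\lambda_T=1/2+x_1$ and $\lambda_C=3/2-x_1$. Then $P(\delta=1)=1/2$, and the densities of $X$ given $\delta=1$ and $\delta=0$ are $\lambda_T$ and $\lambda_C$. Their ratio tends to $3$ as $x_1\to1$.

For $Y$, take $(\lambda_T,\lambda_C)=(3/2,1/2)$ up to time $(\log2)/2$ and $(1/2,3/2)$ afterwards. The event $\{Y\le(\log2)/2\}$ has probability $3/4$ given $\delta=1$ and $1/4$ given $\delta=0$. Both laws belong to $\mathcal P_s$. ∎

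The next two proofs use the inequality $(1+z/4)/(1-z/4)\le e^z$ for $0<z\le1$.

**Proof of Lemma 3.2**: We may assume $\phi\neq0$. Let $b=4\|\phi\|_0/\alpha+4Ka\|\phi\|_{L^1}/\varepsilon$, and publish $Z=\pm1$ with probabilities $\frac12\big(1\pm\phi(X)\chi(U,\delta)/b\big)$. These lie within a factor $1\pm\alpha/4$ of $1/2$, which gives (7). By (6), their means given $\delta$ lie within a factor $1\pm\varepsilon/4$ of $1/2$, which gives (2). The estimator is $bZ$. ∎

**Proof of Lemma 3.3**: First draw an unpublished sign $V=\pm1$ with probabilities $\frac12\big(1\pm\alpha\chi(U,\delta)/4\big)$. Then publish the pair $(\ell,e)\in\{1,\dots,J\}\times\{-1,1\}$ with probability
$$\frac{4Kb+\phi_\ell(X)\mathbf 1_{\{V=e\}}}{16KM},$$
and otherwise publish a blank symbol. These probabilities are nonnegative, and their sum is at most $1/2$. For fixed $X$, the output depends on $(Y,\delta)$ only through $V$, so (7) holds.

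Applying (6) with the function $\frac12(1+e\alpha\chi/4)\in[0,1]$ gives
$$\big|\mathbb E[\phi_\ell(X)\mathbf 1_{\{V=e\}}\mid\delta]\big|\le K\varepsilon b.$$
Given $\delta$, each pair therefore has probability within a factor $1\pm\varepsilon/4$ of $b/(4M)$. The probability of the blank differs from $1-Jb/(2M)\ge1/2$ by at most $\varepsilon/8$, so it too is within a factor $1\pm\varepsilon/4$ of a fixed number. This proves (2).

Let $\xi=64KM\alpha^{-1}e\,c_\ell$ when $Z=(\ell,e)$, and $\xi=0$ on the blank. Then
$$\mathbb E[\xi\mid W,V]=\frac{4V}\alpha\sum_\ell c_\ell\phi_\ell(X),\qquad\mathbb E[V\mid W]=\frac{\alpha\chi(U,\delta)}4,$$
so $\xi$ is unbiased. Each pair has probability at most $b/(2M)$, whence $\mathbb E\xi^2\lesssim Mb\,\alpha^{-2}\sum_\ell c_\ell^2$. ∎

### 6.1 Technical lemmas

Lemma 6.1 handles the covariates in the upper bound. Lemmas 6.2 and 6.3 serve the lower bound.

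We shall often *mix* finitely many admissible channels. We draw an index $i$ with probability $w_i$, independently of the record, and publish it together with the output of the $i$-th channel. If $\sum w_i<1$, the remaining probability goes to a blank. The mixture is admissible. An estimator for the $i$-th channel, multiplied by $w_i^{-1}\mathbf 1_{\{i\text{ is drawn}\}}$, keeps its mean, and its second moment is divided by $w_i$. In particular, mixing a bounded number of channels loses only a constant factor.

We also use Hadamard matrices, that is, $N\times N$ sign matrices $H$ with $H^\top H=N\,\mathrm{Id}$. They exist whenever $N$ is a power of two, and are a standard tool in local privacy [ASZ19].

Let $\Pi_h$ be the orthogonal projection of $L^2(\mathcal X)$ onto the functions that are polynomials of degree less than $\beta$ on each cube of $\mathcal D_h$. Scaling and Taylor's formula give, for $B\in\mathcal D_h$,
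$$\sup_B|\Pi_hu|\lesssim h^{-p}\int_B|u|,\qquad\|u-\Pi_hu\|_0\lesssim\min\{h^s\|u\|_s,\ h^\beta\|u\|_\beta\}.\tag{11}$$

**Lemma 6.1.** *Let $\alpha,\varepsilon,a,\chi$ be as in Lemmas 3.2 and 3.3, and let $h$ be dyadic. In each of the two cases below, there are an admissible channel and a statistic $\xi(Z,x)$ such that, on $\mathcal P_s$,*
$$\mathbb E\,\xi(Z,x)=\Pi_hG_\chi(x),\qquad\mathbb E\,\xi(Z,x)^2\lesssim\frac1{\alpha^2h^pm(h)}+\frac{a^2}{\varepsilon^q}.$$

*(i) This holds at a given point $x=x_0$, with $m(h)=h^p\vee\varepsilon^{\kappa_1}$ and $q=2$.*

*(ii) This holds at all $x\in\mathcal X$, with $m(h)=\varepsilon^{\kappa_2}$ and $q=4$.*

*Proof.* Say that a family of functions $\phi$ has *cost* at most $\Gamma$ if a single admissible channel yields unbiased estimators of all the $\langle\phi,G_\chi\rangle$, each with second moment at most $\Gamma$.

For $B\in\mathcal D_h$ with lower corner $o_B$, and a multi-index $\nu$ of degree less than $\beta$, let
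$$k_{B,\nu}(x)=h^{-p}\big((x-o_B)/h\big)^\nu\,\mathbf 1_B(x).$$
Thus $0\le k_{B,\nu}\le h^{-p}\mathbf 1_B$. For $x\in B$, the value $\Pi_hG_\chi(x)$ is a linear combination of the $\langle k_{B,\nu},G_\chi\rangle$ with bounded coefficients. By mixing, it is enough to bound the cost for each fixed $\nu$. We need the cube containing $x_0$ in (i), and all cubes in (ii).

Suppose that $r>h$ is dyadic, and let $B'\in\mathcal D_r$ contain $B$. Write
$$k_{B,\nu}=\Pi_rk_{B,\nu}+\phi_B.$$
The first term vanishes outside $B'$. On $B'$ it is a polynomial of size $O(r^{-p})$ by (11), hence a combination of the $k_{B',\nu'}$ with bounded coefficients. The second term vanishes outside $B'$ and satisfies $\langle\phi_B,u\rangle=\langle k_{B,\nu},u-\Pi_ru\rangle$. By (11), there is a constant $K_1\ge1$ with
$$\phi_B\ge-K_1r^{-p},\qquad|\phi_B|\le h^{-p}\mathbf 1_B+K_1r^{-p}\mathbf 1_{B'},\qquad\|\phi_B\|_*\le K_1r^s.\tag{12}$$
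In particular $\sum_B|\phi_B|\le2K_1h^{-p}$. We always apply Lemma 3.3 with $b=K_1r^{-p}$.

**Part (i).** Let $r$ be the largest dyadic number with $r^{s+p}\le\varepsilon$, so that $m(h)\asymp(h\vee r)^p$. If $h\ge r$, Lemma 3.2 shows that $k_{B,\nu}$ has cost $\lesssim\alpha^{-2}h^{-2p}+a^2\varepsilon^{-2}$.

If $h<r$, the same lemma shows that $\Pi_rk_{B,\nu}$ has cost $\lesssim\alpha^{-2}r^{-2p}+a^2\varepsilon^{-2}$. By (12), Lemma 3.3 applies to the single function $\phi_B$ with $M=3K_1h^{-p}$. It gives cost $\lesssim\alpha^{-2}h^{-p}r^{-p}$. Mixing the two channels proves (i).

**Part (ii).** We first show that, for every dyadic $h'$, the family $(k_{B,\nu})_{B\in\mathcal D_{h'}}$ has cost
$$\lesssim h'^{-2p}\big(\alpha^{-2}+a^2\varepsilon^{-2}\big).\tag{13}$$
Take a Hadamard matrix $H$ with columns indexed by $\mathcal D_{h'}$. Publish a uniform row index $i$, and run the sign channel for $\sum_BH_{iB}k_{B,\nu}$. The supremum and $L^1$ norms of this function are at most $h'^{-p}$. Multiplying its estimator by $H_{iB}$ gives an unbiased estimator of $\langle k_{B,\nu},G_\chi\rangle$, which proves (13).

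If $s\le p$, keep $r$ as in Part (i). If $s>p$, let $r$ be the largest dyadic number with $r^s\le\varepsilon$. In both cases $r^p\gtrsim\varepsilon\vee\varepsilon^{\kappa_2}$. With $h'=h\vee r$, the bound (13) is therefore $\lesssim\alpha^{-2}h^{-p}\varepsilon^{-\kappa_2}+a^2\varepsilon^{-4}$. This settles the case $h\ge r$, and it covers the functions $\Pi_rk_{B,\nu}$ when $h<r$. It remains to treat the family $(\phi_B)_{B\in\mathcal D_h}$ for $h<r$.

If $s\le p$, apply Lemma 3.3 to these $h^{-p}$ functions, with $M=3K_1h^{-p}r^{-p}$. The cost is $\lesssim\alpha^{-2}h^{-p}r^{-2p}$, and $r^{2p}\asymp\varepsilon^{\kappa_2}$.

If $s>p$, each flag serves many cubes at once. Put $N=r^{-p}$. Let $B(i,j)$ be the $j$-th cube of $\mathcal D_h$ inside the $i$-th cube of $\mathcal D_r$, where $i\le N$ and $j\le(r/h)^p$. With $H$ a Hadamard matrix of order $N$, define
$$\phi^\pm_{l,j}=\sum_{i:\,H_{li}=\pm1}\phi_{B(i,j)},\qquad l=1,\dots,N .$$
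The summands have disjoint supports, so $\phi^\pm_{l,j}\ge-b$. Also $\|\phi^\pm_{l,j}\|_*\le NK_1r^s\le\varepsilon b$. There are $2h^{-p}$ such functions, and each $\phi_B$ occurs in $N$ of them. Hence Lemma 3.3 applies with $M=4K_1h^{-p}r^{-p}$. Finally,
$$\phi_{B(i,j)}=\frac1N\sum_{l=1}^NH_{li}\big(\phi^+_{l,j}-\phi^-_{l,j}\big),$$
and the squares of these coefficients sum to $2/N$. The cost is $\lesssim Mb/(N\alpha^2)\asymp\alpha^{-2}h^{-p}r^{-p}$, and $r^p\asymp\varepsilon^{\kappa_2}$. ∎

The next lemma limits the concentration of a law that integrates smooth functions accurately. Testing against bumps is classical for quadrature rules, see for instance [BCC+14]. We merge bumps of different widths by a device similar to the regularized distance of [Ste70, Chapter VI].

**Lemma 6.2.** *Let $0<\varepsilon\le1$, and let $\pi$ be a probability measure on $\mathcal X$ such that $|\int u\,d\pi-\int_{\mathcal X} u\,dx|\le4\varepsilon\|u\|_s$ for all smooth $u$. Then, for every dyadic $h$,*
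$$\max_{B\in\mathcal D_h}\pi(B)\lesssim h^p\vee\varepsilon^{\kappa_1},\qquad\sum_{B\in\mathcal D_h}\pi(B)^2\lesssim h^p\vee\varepsilon^{\kappa_2}.$$

*Proof.* Let $A=10\cdot16^s2^p$, and call $B$ heavy if $\pi(B)\ge Ah^p$. The other cubes contribute at most $Ah^p$ to either quantity. We claim that
$$\sum_{B\text{ heavy}}\pi(B)^{1+s/p}\lesssim\varepsilon.\tag{14}$$
The bound on the maximum follows at once from (14). If $s\le p$, the $\ell^2$ norm is at most the $\ell^{1+s/p}$ norm, which gives the second bound. If $s>p$, Hölder's inequality with weights $\pi(B)$ gives $\sum\pi(B)^2\le\big(\sum\pi(B)^{1+s/p}\big)^{p/s}$, both sums being over heavy cubes. This gives the second bound again.

To prove (14), assume that some cube is heavy. For each heavy $B$, with centre $x_B$, put $r_B=(\pi(B)/A)^{1/p}\in[h,1]$. The function
$$R(x)=\max_{B\text{ heavy}}\big(r_B-|x-x_B|\big)_+$$
is $1$-Lipschitz on $\mathbb R^p$ and at most $1$. On each heavy $B$ it is at least $r_B/2\ge h/2$.

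Fix a smooth probability density $\eta$ supported in $\{|x|\le1/4\}$. For dyadic $\tau\ge h/2$, let $\zeta_\tau$ be the convolution of $\mathbf 1_{\{\tau/2\le R\le4\tau\}}$ with $\tau^{-p}\eta(\cdot/\tau)$. Then $0\le\zeta_\tau\le1$, and $\zeta_\tau=1$ on $\{\tau\le R\le2\tau\}$. The support of $\zeta_\tau$ lies in $\{\tau/4\le R\le17\tau/4\}$, so each point belongs to at most five supports. The derivatives of order $j$ are $O(\tau^{-j})$, so $\|\tau^s\zeta_\tau\|_s\lesssim1$.

Let $u=\sum_\tau\tau^s\zeta_\tau$. Each expression in the definition of $\|u\|_s$ involves at most two points, hence at most ten terms. Thus $\|u\|_s\lesssim1$. Moreover $u\ge(r_B/4)^s$ on each heavy $B$, and
$$u(x)\le5\,(4R(x))^s\mathbf 1_{\{R(x)>0\}}\le5\cdot4^s\sum_{B\text{ heavy}}r_B^s\,\mathbf 1_{\{|x-x_B|<r_B\}}.$$
With $\Sigma=\sum_{B\text{ heavy}}r_B^s\,\pi(B)$, we obtain
$$\int u\,d\pi\ge4^{-s}\Sigma,\qquad\int_{\mathcal X} u\,dx\le5\cdot4^s2^pA^{-1}\Sigma=\tfrac12\,4^{-s}\Sigma .$$
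The hypothesis now gives $\Sigma\lesssim\varepsilon$, which is (14). ∎

For a measurable $u$ on $\mathcal X$ with $|u|\le1/2$, let $P_u$ be the law with
$$f=1,\qquad\lambda_T(t|x)=1+u(x),\qquad\lambda_C(t|x)=1-u(x).$$
It belongs to $\mathcal P_s$ if $\|u\|_s\le1/2$, and to $\mathcal P_\beta$ if $\|u\|_\beta\le1/2$. As in the lower bound of [EEB23], the law of $(Y,X)$ is the same under all hypotheses. With $\sigma=2\delta-1$, the likelihood ratio of a record is
$$dP_u/dP_0=1+\sigma u(X).$$
Under $P_0$, the variable $\sigma$ is a uniform sign independent of $(Y,X)$. We write $\mathbb E_0$ for expectation under $P_0$.

**Lemma 6.3.** *Let a channel satisfy (1), and (2) on $\mathcal P_s$. Let $\mu_u$ be the law of its output under $P_u$, and let $\pi_Z$ be the conditional law of $X$ given $Z$ under $P_0$. Almost surely, $\pi_Z$ satisfies the hypothesis of Lemma 6.2 with $\bar\varepsilon$ in place of $\varepsilon$. For $|u|,|u'|\le1/2$,*
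$$\mathrm{KL}(\mu_u\|\mu_{u'})\le2\bar\alpha^2\,\mathbb E_0\Big[\Big(\int|u-u'|\,d\pi_Z\Big)^2\Big].\tag{15}$$
*If $u$ is constant, then also $\mathrm{KL}(\mu_u\|\mu_0)\le2\bar\varepsilon^2u^2$.*

*Proof.* If two nonnegative numbers are within a factor $e^\varepsilon$ of each other, their difference is at most $\tanh(\varepsilon/2)\le\bar\varepsilon$ times their sum. Let $\|u\|_s\le1/2$ and $\int u=0$. Then $P_{\pm u}(\delta=1)=1/2$, and (2) for these two laws gives, for every event $E$,
$$\big|\mathbb E_0[(\sigma\pm u(X))\mathbf 1_E(Z)]\big|\le\bar\varepsilon\,\mathbb E_0[(1\pm\sigma u(X))\mathbf 1_E(Z)].$$
Taking $u=0$ shows that $|\mathbb E_0[\sigma\mid Z]|\le\bar\varepsilon$. Adding the two inequalities and using the triangle inequality shows that $|\mathbb E_0[u(X)\mid Z]|\le\bar\varepsilon$.

For any smooth $u$ with $\|u\|_s\le1$, apply this to $(u-\int u)/4$. We get $|\int u\,d\pi_Z-\int u|\le4\bar\varepsilon$ almost surely. The set of such $u$ is separable in the supremum norm, so a single null set serves for all of them. This proves the first assertion.

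In the same way, (1) gives
$$|Q(E\mid y,1,x)-Q(E\mid y,0,x)|\le\bar\alpha\big(Q(E\mid y,1,x)+Q(E\mid y,0,x)\big).$$
Integrating under $P_0$ yields $|\mathbb E_0[\sigma w(X)\mid Z]|\le\bar\alpha\int|w|\,d\pi_Z$ for every bounded $w$. Now $d\mu_u/d\mu_0=1+\mathbb E_0[\sigma u(X)\mid Z]\ge1/2$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, we find
$$\mathrm{KL}(\mu_u\|\mu_{u'})\le2\,\mathbb E_0\Big[\mathbb E_0[\sigma(u-u')(X)\mid Z]^2\Big].$$
Both remaining assertions follow. ∎

### 6.2 Proof of Theorem 4.2

Decreasing $\alpha$ or $\varepsilon$ only strengthens admissibility, so we assume $\alpha,\varepsilon\le1$. We treat (i) and (ii) together, with $m$ and $q$ from the corresponding part of Lemma 6.1. The point $x$ is $x_0$ in (i) and arbitrary in (ii). Fix a dyadic $h$ and set
$$\Delta=h^{2\beta}+\frac1{n\alpha^2h^pm(h)}+\frac1{n\varepsilon^q}.$$
We construct an estimator with risk $\lesssim\Delta$ and then choose $h$.

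Haar and Hadamard transforms were combined for private range queries in [CKS19]. To avoid logarithmic losses, we apply the Hadamard transform within slowly shrinking time windows, and we let the covariate bandwidth grow with the time frequency.

**Part 1: the channel.** Let $\mathcal V_0$ be the constants in $L^2[0,1)$. For $j\ge1$, let $\mathcal V_j$ be the span of the Haar functions whose support has length $2^{1-j}$. These spaces form an orthogonal decomposition of $L^2[0,1)$. Put
$$\gamma=\min\Big\{\frac12,\frac p{4\beta}\Big\},\qquad a_j=2^{-\lfloor\gamma j\rfloor},\qquad h_j=2^{\lfloor j/(2\beta)\rfloor}h .$$

For $j\ge1$ we have $a_j\ge2^{1-j}$. Group the orthonormal Haar functions of $\mathcal V_j$ by the dyadic interval of length $a_j$ that contains their support. Apply a normalized Hadamard matrix to each group. This gives an orthonormal basis $\Omega_j$ of $\mathcal V_j$ with at most $2^j$ elements. Each element has modulus $a_j^{-1/2}$ on an interval of length $a_j$ and vanishes elsewhere. The same is true of $\Omega_0=\{1\}$.

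Call $j$ active if $h_j\le1$. There are finitely many active indices. For active $j$, $\omega\in\Omega_j$ and $d\in\{0,1\}$, take the channel of Lemma 6.1 with bandwidth $h_j$, with $a=a_j$ and with
$$\chi(v,d')=a_j^{1/2}\omega(v)\mathbf 1_{\{d'=d\}}.$$
Mix these channels with weights $\frac12(1-2^{-\gamma/2})\,2^{-j-\gamma j/2}$, whose sum is at most $1$. Every individual uses this mixture.

**Part 2: the sub-densities.** Average the estimators over the $n$ outputs and divide by $a_j^{1/2}$. This gives statistics $\widehat\theta_{\omega,d}$ with
$$\mathbb E\,\widehat\theta_{\omega,d}=\int_0^1\omega(v)\,[\Pi_{h_j}g_d(v,\cdot)](x)\,dv,\qquad\operatorname{Var}\widehat\theta_{\omega,d}\lesssim\frac{2^{j+\gamma j/2}}{na_j}\Big(\frac1{\alpha^2h_j^pm(h_j)}+\frac{a_j^2}{\varepsilon^q}\Big).$$
We now omit $x$ from the notation. Let
$$\widehat g_d=\sum_{j\text{ active}}\ \sum_{\omega\in\Omega_j}\widehat\theta_{\omega,d}\,\omega,$$
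and let $e_j$ be the projection of $\widehat g_d-g_d$ onto $\mathcal V_j$.

For active $j$, Bessel's inequality, (5) and (11) bound the sum of the squared biases over $\Omega_j$ by $O(h_j^{2\beta})$. Since $m(h_j)\ge m(h)$,
$$4^{-j}\,\mathbb E\|e_j\|_{L^2}^2\lesssim4^{-j}h_j^{2\beta}+\frac{2^{3\gamma j/2}}{n\alpha^2h_j^pm(h)}+\frac{2^{-\gamma j/2}}{n\varepsilon^q}\lesssim2^{-\gamma j/2}\Delta .$$
The last step uses $h_j^{2\beta}\le2^jh^{2\beta}$ and $h_j^{-p}\lesssim2^{-2\gamma j}h^{-p}$. The final bound also holds for inactive $j$, because then $\|e_j\|_{L^2}^2\le K^2\le K^2h_j^{2\beta}$.

For $j\ge1$, an element of $\mathcal V_j$ has integral zero on every dyadic interval of length $2^{1-j}$. By the Cauchy–Schwarz inequality on each interval, the operators $e\mapsto\int_0^\cdot e$ and $e\mapsto\int_\cdot^1e$ have $L^2$ norm at most $2^{1-j}$ on $\mathcal V_j$. This is also true for $j=0$. Put
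$$\mathcal E(v)=\int_0^v(\widehat g_1-g_1),\qquad\widehat S(v)=\int_v^1(\widehat g_0+\widehat g_1).$$
Minkowski's inequality gives
$$\mathbb E\|\mathcal E\|_{L^2}^2+\mathbb E\|\widehat S-S\|_{L^2}^2\lesssim\Big(\sum_{j\ge0}2^{-\gamma j/4}\Big)^2\Delta\lesssim\Delta.\tag{16}$$

**Part 3: the cumulative hazard.** Let $v_1=t_1/(1+t_1)$. On $[0,v_1]$, the function $S$ is $2K$-Lipschitz with values in $[L^{-1}e^{-2Lt_1},L]$. The functions with these properties form a closed convex subset of $L^2[0,v_1]$. Let $\widetilde S$ be the projection of $\widehat S$ onto this set, so that $\|\widetilde S-S\|_{L^2[0,v_1]}\le\|\widehat S-S\|_{L^2}$. Define
$$\widehat\Lambda(t|x)=\int_0^{t/(1+t)}\frac{\widehat g_1(v)}{\widetilde S(v)}\,dv .$$
By (4) and an integration by parts, with $v=t/(1+t)$,
$$\widehat\Lambda(t|x)-\Lambda_T(t|x)=\frac{\mathcal E(v)}{\widetilde S(v)}+\int_0^v\frac{\mathcal E\,\widetilde S'}{\widetilde S^2}+\int_0^vg_1\Big(\frac1{\widetilde S}-\frac1S\Big).$$
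On $[0,v_1]$, the functions $g_1$, $\widetilde S'$, $1/\widetilde S$, $1/S$ and $dt/dv$ are bounded by constants. Hence (16) yields $\mathbb E\,\mathcal L(\widehat\Lambda,x)\lesssim\Delta$.

It remains to choose $h$. In (i), the estimator $0$ suffices if $n\alpha^2\le1$ or $n\varepsilon^2\le1$. Otherwise $h_*=\rho(\kappa_1)^{1/(2\beta)}$ solves $n\alpha^2h_*^{2\beta+p}m(h_*)=1$. The dyadic $h\in(h_*/2,h_*]$ then gives $\Delta\lesssim\rho(\kappa_1)+1/(n\varepsilon^2)$. In (ii), the same choice with $\kappa_2$ gives $\Delta\lesssim\rho(\kappa_2)$ by (10). ∎

### 6.3 Proof of Theorem 4.1

We follow the methods of Le Cam and Assouad [Tsy09, Chapter 2]. For two laws $\mu,\mu'$ and two points $\vartheta,\vartheta'$ of a Hilbert space, every estimator $\widehat\vartheta$ satisfies
$$\mathbb E_\mu\|\widehat\vartheta-\vartheta\|^2+\mathbb E_{\mu'}\|\widehat\vartheta-\vartheta'\|^2\ge\tfrac12\|\vartheta-\vartheta'\|^2\Big(1-\sqrt{\mathrm{KL}(\mu\|\mu')/2}\Big).\tag{17}$$
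Indeed, the sum of the two losses is always at least $\frac12\|\vartheta-\vartheta'\|^2$. One integrates this against $\mu\wedge\mu'$ and applies Pinsker's inequality.

Fix a mechanism in $\mathcal Q_{\alpha,\varepsilon}$, and let $\boldsymbol\mu_u$ be the law of $(Z_1,\dots,Z_n)$ under $P_u$. By the chain rule, $\mathrm{KL}(\boldsymbol\mu_u\|\boldsymbol\mu_{u'})$ is the sum of $n$ one-step divergences, each averaged over the earlier outputs under $\boldsymbol\mu_u$. Since $W_i$ is independent of those outputs, Lemma 6.3 applies to every step, for every value of the earlier outputs.

Fix a smooth $\psi:\mathbb R^p\to[0,1]$ supported in $(-1/2,1/2)^p$, with $\psi(0)=1$. Recall that $\Lambda_T(t|x)=t(1+u(x))$ under $P_u$.

**Part 1: the pointwise risk.** Let $h$ be the largest dyadic number with $h^{2\beta}\le\rho(\kappa_1)$. Set
$$u(x)=c\,h^\beta\psi\big((x-x_0)/h\big),$$
where the constant $c>0$ is small enough that $\|u\|_\beta\le1/2$. The support of $u$ meets at most $2^p$ cubes of $\mathcal D_h$. By Lemmas 6.2 and 6.3,
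$$\int u\,d\pi_Z\lesssim c\,h^\beta(h^p\vee\bar\varepsilon^{\kappa_1})\ \text{ a.s.},\qquad\mathbb E_0\int u\,d\pi_Z=\int_{\mathcal X} u\,dx\le c\,h^{\beta+p}.$$
Using (15) and (8), we obtain
$$\mathrm{KL}(\boldsymbol\mu_u\|\boldsymbol\mu_0)\lesssim c^2n\bar\alpha^2h^{2\beta+p}(h^p\vee\bar\varepsilon^{\kappa_1})\le c^2 .$$
Choose $c$ so that this divergence is at most $1/2$. At $x_0$, the two cumulative hazards have squared distance $c^2h^{2\beta}\int_{t_0}^{t_1}t^2dt$. Hence (17) gives $\mathcal R(x_0)\gtrsim\rho(\kappa_1)$.

Next take the constant function $u=\frac12\min\{1,(n\bar\varepsilon^2)^{-1/2}\}$. The last assertion of Lemma 6.3 gives $\mathrm{KL}(\boldsymbol\mu_u\|\boldsymbol\mu_0)\le1/2$. By (17), $\mathcal R(x_0)\gtrsim\min\{1,(n\bar\varepsilon^2)^{-1}\}$. Together, the two bounds prove the first claim.

**Part 2: the integrated risk.** Let $h$ be the largest dyadic number with $h^{2\beta}\le\rho(\kappa_2)$. For $\theta\in\{0,1\}^{\mathcal D_h}$, set
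$$u_\theta(x)=c\,h^\beta\sum_{B\in\mathcal D_h}\theta_B\,\psi\big((x-x_B)/h\big),$$
where $x_B$ is the centre of $B$. The bumps have disjoint supports, so $\|u_\theta\|_\beta\le1/2$ for all $\theta$ when $c$ is small. Let $\theta^B$ be $\theta$ with coordinate $B$ changed. At every step, and for every value of the earlier outputs, (15) and Lemma 6.2 give
$$\sum_B\mathrm{KL}(\mu_{u_\theta}\|\mu_{u_{\theta^B}})\le2c^2\bar\alpha^2h^{2\beta}\,\mathbb E_0\sum_B\pi_Z(B)^2\lesssim c^2\bar\alpha^2h^{2\beta}(h^p\vee\bar\varepsilon^{\kappa_2}).$$
In the chain rule, the earlier outputs are averaged under $\boldsymbol\mu_{u_\theta}$, which does not depend on $B$. We may therefore sum over $B$ inside the expectation. By (8),
$$h^p\sum_B\mathrm{KL}(\boldsymbol\mu_{u_\theta}\|\boldsymbol\mu_{u_{\theta^B}})\lesssim c^2n\bar\alpha^2h^{2\beta+p}(h^p\vee\bar\varepsilon^{\kappa_2})\le c^2 .$$
Choose $c$ so that the left side is at most $1/2$ for every $\theta$.

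On $[t_0,t_1]\times B$, the cumulative hazard depends only on $\theta_B$. Its two possible values have squared $L^2$ distance of order $h^{2\beta+p}$. Apply (17) to each pair $(\theta,\theta^B)$, sum over $B$ and average over $\theta$. By Jensen's inequality, the maximal integrated risk of any estimator is
$$\gtrsim h^{2\beta+p}\,2^{-|\mathcal D_h|}\sum_\theta\sum_B\Big(1-\sqrt{\mathrm{KL}(\boldsymbol\mu_{u_\theta}\|\boldsymbol\mu_{u_{\theta^B}})/2}\Big)\ge\tfrac12h^{2\beta}\gtrsim\rho(\kappa_2).$$
This proves the second claim. ∎

Finally, we justify the comparison made in the introduction. If a channel is $\alpha$-locally private in the whole record and $\alpha\le1$, then $\pi_Z(B)\le e^\alpha h^p\le3h^p$ for all $B\in\mathcal D_h$. Using this in place of Lemma 6.2, the first construction of Part 1 gives the pointwise lower bound $\min\{1,(n\alpha^2)^{-\beta/(\beta+p)}\}$, up to a constant, for such mechanisms.
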